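\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\bk}{\bar{k}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Privacy Proof for Limited Domain Top-$k$ Selection\\
and Pay-what-you-get Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the algorithm of Durfee and Rogers for differentially private
top-$k$ selection over an unknown domain, and give a short, self-contained
proof of its full privacy guarantee. The main idea is to take the elements
that are candidates under only one of two neighboring datasets and move their
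sampling weight onto the stop symbol. This changes at most one factor in the
probability of any outcome that avoids them. The proof then compares
probabilities one outcome at a time, and invokes no composition theorem or
martingale inequality. The same argument gives pay-what-you-get composition
with half the original cost in $\delta$, charged only to queries that return
the stop symbol.
\end{abstract}

\section{Introduction}

Reporting the $k$ most frequent elements of a dataset, such as the most read
articles on a website, is a routine task in data analytics. The standard
differentially private methods need the count of every possible element, which
is impractical when the domain is huge or unknown. Durfee and
Rogers~\cite{DR19} showed that it suffices to look at the $\bk+1$ largest
counts, for any $\bk\ge k$. Their algorithm ranks the top $\bk$ elements and a
stop symbol $\bot$ by noisy count, and reports nothing that ranks below $\bot$.

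A privacy proof for this algorithm has two tasks. It must handle the fact that
one user can change the set of candidates, and it must show that $k$ outputs
cost only about $\sqrt{k}$ times as much privacy as one. We carry out both
tasks on the explicit product formula for the probability of an outcome. For
the first, we merge the unshared candidates into $\bot$, which preserves every
denominator in the formula. For the second, we evaluate the formula at a third
set of weights.

The resulting proof covers all three privacy bounds of~\cite[Theorem~1]{DR19},
with the same threshold, for both restricted and unrestricted sensitivity. It
also closes a gap. The original proof relies on an identity for conditional
probabilities~\cite[Lemma~5.6]{DR19} that already fails for $k=2$; see
Appendix~\ref{app:gap}.

\subsection{Related Work}

The closest later analysis, and the shortest we know of, is due to
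Rogers~\cite{Rog23}. He treats several unknown domain algorithms by
conditioning on an event under which no unshared element is output. His
Theorem~9 states a $\delta$-approximate $k\eps^2/8$-concentrated privacy
guarantee for a version of the Gumbel algorithm that drops zero counts. It is
stated for unrestricted sensitivity, and its proof imports results
from~\cite{DR19}. For Gaussian noise, his Theorem~8 matches up the unshared
elements of the two datasets and conditions on all of them falling below the
noisy threshold. Our merged distribution is a Gumbel counterpart of that
conditional distribution, but it can be written down and analyzed with no
conditioning. Our last step, from a mixture decomposition to differential
privacy, is standard in approximate concentrated privacy~\cite{BS16}.

Composition of the exponential mechanism~\cite{MT07} is usually analyzed
through the bounded range property of~\cite{DR19}. Dong, Durfee and
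Rogers~\cite{DDR20} sharpened the composition bound, Cesar and
Rogers~\cite{CR21} obtained the concentrated privacy parameter $\eps^2/8$, and
Rogers and Steinke~\cite{RS21} derived that parameter from Hoeffding's lemma.
Our bound on the privacy loss is smaller than the one in~\cite{DR19}, but this
gain is not new: the composition bound in~\cite{DDR20} is sharper still.

Our proof of the $\sqrt{k}$ bound is a form of the classical exponential
change of measure, together with a variant of Hoeffding's lemma~\cite{Hoe63}.
It uses the principle that a transcript whose log-probability has a steep
slope is much more likely at some other input. This principle appears in work
of Zou~\cite[Sections~2.3--2.4]{Zou26}, who applies it to sequences of
exponential mechanisms in order to obtain pure privacy by smoothing the input.
The link between Gumbel noise and sampling without replacement is
classical~\cite{Yel77}. We prove everything that we use from these sources.

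\section{Preliminaries}

Each user holds a subset of $[d]=\{1,\dots,d\}$ of size at most $\Delta\ge1$.
The choice $\Delta=d$ is the unrestricted setting. The histogram
$h\in\mathbb{N}^d$ counts the users who hold each element. As in~\cite{DR19},
neighboring datasets differ by adding or removing a user. Thus for
\emph{neighboring histograms} $h,h'$, one of $h-h'$ and $h'-h$ is a $0/1$
vector with at most $\Delta$ ones.

\begin{definition}[Differential Privacy~\cite{DMNS06,DKMMN06}]
An algorithm is $(\eps,\delta)$-DP if its output distributions $P,P'$ on any
two neighboring inputs satisfy $P(S)\le e^{\eps}P'(S)+\delta$ for every set $S$
of outcomes.
\end{definition}

We write $h_{(1)}\ge\dots\ge h_{(d)}$ for the sorted counts and put
$h_{(d+1)}=0$. Ties are broken by a fixed order on $[d]$, and $D(h)$ denotes
the set of the $\bk$ highest ranked elements. A $\mathrm{Gumbel}(1/\eps)$
random variable has distribution function $z\mapsto\exp(-e^{-\eps z})$.
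Throughout, $1\le k\le\bk\le d$, $\eps>0$, $\delta\in(0,1)$ and
$\delta'\in[0,1]$, with $\ln(1/0)=\infty$. Larger values of $\delta$ or
$\delta'$ make the privacy statements vacuous.

We will use the function
\begin{equation}\label{eq:psi}
\psi(s)=\int_0^{|s|}\tanh(z/4)\,dz,
\qquad\text{which satisfies}\qquad
0\le\psi(s)\le\min\Bigl\{\frac{s^2}{8},\ |s|\tanh\frac{|s|}{4}\Bigr\},
\end{equation}
because $\tanh$ is increasing and $\tanh z\le z$ for $z\ge0$.

\section{Main Algorithm and Results}

Algorithm~\ref{alg:main} restates the limited domain algorithm of~\cite{DR19}.
Its output is a list of at most $k$ labels, in which $\bot$ can only come last.

\begin{algorithm}[ht]
\caption{Limited domain top-$k$ selection~\cite{DR19}}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} Histogram $h$; parameters $k,\bk,\Delta,\eps,\delta$.
\State Put $m=\min\{\Delta,\bk\}$ and $h_\bot=h_{(\bk+1)}+1+\ln(m/\delta)/\eps$.
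\For{$i\in D(h)\cup\{\bot\}$}
  \State Put $v_i=h_i+\mathrm{Gumbel}(1/\eps)$, with fresh noise.
\EndFor
\State Output labels in decreasing order of $v_i$, until $\bot$ or $k$ labels
have been output.
\end{algorithmic}
\end{algorithm}

We state its guarantee in terms of
\begin{equation}\label{eq:epsk}
\eps_k=\min\Bigl\{k\eps,\ \ k\psi(\eps)+\eps\sqrt{\tfrac12k\ln(1/\delta')}\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
For every $\delta'$, Algorithm~\ref{alg:main} is $(\eps_k,\delta+\delta')$-DP.
In particular, it is $(\eps',\delta+\delta')$-DP for
\[
\eps'=\min\Bigl\{k\eps,\ \
k\eps\,\frac{e^\eps-1}{e^\eps+1}+\eps\sqrt{2k\ln(1/\delta')},\ \
\frac{k\eps^2}{2}+\eps\sqrt{\tfrac12k\ln(1/\delta')}\Bigr\}.
\]
\end{theorem}

The second sentence is Theorem~1 of~\cite{DR19}. It follows from the first,
since \eqref{eq:psi} and $\frac{e^\eps-1}{e^\eps+1}=\tanh(\eps/2)$ give
$\eps_k\le\eps'$.

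\subsubsection*{Pay-what-you-get Composition}

Now let an analyst call Algorithm~\ref{alg:main} repeatedly, with fixed $\eps$
and $\delta$ and with integer budgets $k^\star,\ell^\star\ge1$. In round $i$
she uses the earlier answers $o_1,\dots,o_{i-1}$ to choose a histogram query
and parameters $k_i,\bk_i$, subject to $k_i\le k^\star-\sum_{j<i}|o_j|$. The
length $|o_j|$ counts $\bot$ if it occurs, and each query maps neighboring
datasets to neighboring histograms. She may stop at any time. She must stop
once $k^\star$ labels have been output or $\ell^\star$ answers have ended in
$\bot$.

\begin{theorem}\label{thm:multi}
For every $\delta'$, the sequence of answers is
$(\eps_{k^\star},\ell^\star\delta+\delta')$-DP.
\end{theorem}

This implies Theorem~2 of~\cite{DR19}, which allows only $\ell^\star$ calls in
total and has the additive term $2\ell^\star\delta+\delta'$.

\subsection{Our Techniques}

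Let $P,P'$ be the output distributions on two neighboring histograms. The proof
of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item The algorithm samples without replacement, so $P(o)$ is a product of at
most $k$ ratios of weights (Lemma~\ref{lem:product}).
\item Moving the weight of the unshared candidates onto $\bot$ gives
distributions $Q,Q'$ on common labels, with $P\ge(1-\delta)Q$ and
$P'\ge(1-\delta)Q'$ at every outcome (Lemma~\ref{lem:merge}).
\item There is a probability distribution $R$ with $Q\le e^{\eps_k}Q'+\delta'R$
at every outcome. It comes from running the same sampler on other weights (see
the proof of Lemma~\ref{lem:walk}).
\end{enumerate}
The second step is the main saving. It replaces the two inductions
of~\cite[Appendix~C]{DR19}, one bounding the chance of a bad outcome and one
describing the distribution given a good outcome, as well as the case analysis
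of~\cite[Claim~5.1]{DR19} that avoids paying $2\delta$. The third step replaces
the appeals to advanced composition, to the Azuma--Hoeffding inequality and to a
separate bound on the expected privacy loss.

\section{Weighted Sampling and Its Privacy}

\subsection{Gumbel Noise and the Product Formula}

Let $w$ assign positive weights, with total $W$, to a finite set of labels that
includes $\bot$. Draw labels without replacement, with probability proportional
to weight, until $\bot$ or $k$ labels have been drawn. We call the distribution
of the resulting list $L_w$. Every possible outcome $o=(o_1,\dots,o_n)$ has
\begin{equation}\label{eq:product}
L_w(o)=\prod_{t=1}^{n}\frac{w_{o_t}}{W-w_{o_1}-\dots-w_{o_{t-1}}}.
\end{equation}

\begin{lemma}\label{lem:product}
The output of Algorithm~\ref{alg:main} has distribution $L_w$, where
$w_i=e^{\eps h_i}$ for $i\in D(h)\cup\{\bot\}$.
\end{lemma}

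\begin{proof}
The variables $T_i=e^{-\eps v_i}$ are independent and satisfy
$\Pr[T_i>t]=e^{-w_it}$, so they are exponential clocks with rates $w_i$. The
algorithm lists them in the order in which they ring. Clock $i$ rings first
with probability $w_i/W$. By memorylessness, the others then continue as
independent clocks with the same rates.
\end{proof}

\subsection{A Pointwise Bound for Bounded Range Draws}

We need one inequality from calculus.

\begin{lemma}\label{lem:mgf}
If $X$ takes values in $[0,1]$, then $\ln\E e^{sX}\le s\,\E X+\psi(s)$ for all
real $s$.
\end{lemma}

\begin{proof}
Let $p=\E X$. We may assume $0<p<1$, since otherwise $X$ is constant. Convexity
gives $e^{sX}\le1-X+Xe^s$, so it suffices to bound
$\phi(s)=\ln(1-p+pe^s)-ps$ by $\psi(s)$. We have $\phi(0)=0$ and
\[
|\phi'(s)|=\frac{|e^s-1|}{\frac1p+\frac{e^s}{1-p}}
\le\frac{|e^s-1|}{(1+e^{s/2})^2}=\tanh\frac{|s|}{4},
\]
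by Cauchy--Schwarz in the denominator. Now integrate from $0$ to $s$.
\end{proof}

To treat one query and many queries together, we view a sequence of draws as a
\emph{walk} down a finite rooted tree with positive edge weights. The walk
starts at the root, repeatedly takes an outgoing edge with probability
proportional to its weight, and outputs the leaf it reaches. For $L_w$, the
nodes are partial lists and an edge that appends $i$ has weight $w_i$.

\begin{definition}[Close Weights]
Two weightings $u,u'$ of a tree are \emph{close} if, at every node, the ratios
$u'_a/u_a$ on the outgoing edges $a$ are within a factor $e^\eps$ of each other.
\end{definition}

This is the bounded range condition of~\cite{DR19}, written in terms of weights.

\begin{lemma}\label{lem:walk}
Let $Q,Q'$ be the leaf distributions for close weightings $u,u'$ of a tree of
height at most $k$. Then $Q(S)\le e^{\eps_k}Q'(S)+\delta'$ for every set $S$.
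\end{lemma}

\begin{proof}
Scaling all weights at a node does not change the walk. We may therefore assume
that $u'_a=u_ae^{\eps x_a}$ with $x_a\in[0,1]$ for every edge $a$. For each real
$s$, let $R_s$ be the leaf distribution for the weights $u_ae^{sx_a}$. Then
$R_0=Q$ and $R_\eps=Q'$.

Fix a leaf $o$, reached by edges $a_1,\dots,a_n$ with $n\le k$. Let $X_t$ be the
value $x_a$ of an edge $a$ drawn according to $u$ at the node where $a_t$
starts. Then
\[
\frac{R_s(o)}{Q(o)}=\prod_{t=1}^n\frac{e^{sx_{a_t}}}{\E e^{sX_t}}.
\]
At $s=\eps$ every factor is at least $e^{-\eps}$, so $Q(o)\le e^{k\eps}Q'(o)$.
This gives the first bound in \eqref{eq:epsk}.

For the second bound, assume $\delta'>0$ and put $g=\sum_t(x_{a_t}-\E X_t)$.
By Lemma~\ref{lem:mgf},
\begin{equation}\label{eq:tangent}
\ln\frac{R_s(o)}{Q(o)}\ge sg-k\psi(s)\qquad\text{for all real }s.
\end{equation}
Let $r=\sqrt{\frac12k\ln(1/\delta')}$ and $\lambda=4r/k$, which do not depend on
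$o$. If $g\ge-r$, take $s=\eps$, so that the right side is at least
$-\eps r-k\psi(\eps)$. If $g<-r$, take $s=-\lambda$, so that it is at least
$\lambda r-k\lambda^2/8=\ln(1/\delta')$. In either case
\[
Q(o)\le e^{k\psi(\eps)+\eps r}\,Q'(o)+\delta'R_{-\lambda}(o).
\]
Sum over $o\in S$ and use $R_{-\lambda}(S)\le1$.
\end{proof}

\section{Limited Domain Algorithm}

Fix neighboring histograms $h,h'$, and let $P=L_w$ and $P'=L_{w'}$ be the output
distributions given by Lemma~\ref{lem:product}. Split the candidates into
\[
C=D(h)\cap D(h'),\qquad U=D(h)\setminus C,\qquad U'=D(h')\setminus C,
\]
and let $B=\sum_{i\in U}w_i$ and $B'=\sum_{j\in U'}w'_j$ be the unshared
weights.

\subsection{Properties of the Unshared Elements}

We first show that $B$ and $B'$ are small, and that they change between
neighbors no more than the weight of a single element does. The facts about
counts behind this are essentially Lemmas~5.1--5.3 of~\cite{DR19}.

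\begin{lemma}\label{lem:unshared}
If $h\ge h'$, then $B'\le B\le e^\eps B'$, $\ B\le\delta w_\bot$ and
$B'\le\delta w'_\bot$.
\end{lemma}

\begin{proof}
We have $|U|=|U'|\le\bk$, and may assume that these sets are nonempty. Take any
$i\in U$ and $j\in U'$. Since $i$ outranks $j$ under $h$, and $j$ outranks $i$
under $h'$,
\[
h'_i\le h'_j\le h_j\le h_i\le h'_i+1.
\]
Hence $w'_j\le w_i\le e^\eps w'_j$, and summing along any bijection between $U$
and $U'$ gives the first claim.

If $h_i=h'_i$, all four counts would be equal, and the fixed tie-breaking order
could not rank $i$ and $j$ both ways. So every count in $U$ changes, and
$|U|\le\min\{\Delta,\bk\}=m$. Finally, $j\notin D(h)$ and $i\notin D(h')$, so
\[
h_i\le h_j+1\le h_{(\bk+1)}+1
\qquad\text{and}\qquad
h'_j\le h'_i+1\le h'_{(\bk+1)}+1.
\]
These say that $w_i\le\frac{\delta}{m}w_\bot$ and
$w'_j\le\frac{\delta}{m}w'_\bot$. Sum over $U$ and over $U'$.
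\end{proof}

\subsection{Merging into the Stop Symbol}

\begin{definition}[Merged Distributions]\label{def:merge}
Define weights $u,u'$ on $C\cup\{\bot\}$ by
\[
u_i=w_i\ \text{ and }\ u'_i=w'_i\quad(i\in C),\qquad
u_\bot=w_\bot+B,\qquad u'_\bot=w'_\bot+B'.
\]
The merged distributions are $Q=L_u$ and $Q'=L_{u'}$.
\end{definition}

Since they use the same labels, $Q$ and $Q'$ are walks on the same tree, of
height at most $k$.

\begin{lemma}\label{lem:merge}
The weightings $u,u'$ are close. Moreover, if $b(o)\in\{0,1\}$ is the number of
times $\bot$ occurs in the outcome $o$, then
\[
P(o)\ge(1-\delta)^{b(o)}Q(o)
\qquad\text{and}\qquad
P'(o)\ge(1-\delta)^{b(o)}Q'(o).
\]
\end{lemma}

\begin{proof}
The statement is symmetric, so assume $h'\le h\le h'+1$ coordinatewise. Sorting
preserves these inequalities, so they also hold for $h'_\bot$ and $h_\bot$.
Together with Lemma~\ref{lem:unshared}, this gives $u'_i\le u_i\le e^\eps u'_i$
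for all $i\in C\cup\{\bot\}$. Hence the weightings are close.

Now let $Q(o)>0$, and compare formula \eqref{eq:product} for $w$ and for $u$.
The denominators agree, because the total weight is the same and only labels in
$C$ are ever subtracted. The numerators agree except at a final $\bot$, where
$w_\bot/u_\bot\ge1/(1+\delta)\ge1-\delta$ by Lemma~\ref{lem:unshared}. The same
comparison applies to $w'$ and $u'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:merge}, $P\ge(1-\delta)Q$ and $P'\ge(1-\delta)Q'$. Given a set
$S$, apply the first inequality to the complement of $S$, then
Lemma~\ref{lem:walk}, and then the second inequality:
\begin{equation}\label{eq:finish}
P(S)\le(1-\delta)Q(S)+\delta
\le e^{\eps_k}(1-\delta)Q'(S)+\delta+\delta'
\le e^{\eps_k}P'(S)+\delta+\delta'.
\end{equation}
This holds for every ordered pair of neighbors $h,h'$, as required.
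\end{proof}

The approximate concentrated privacy guarantee in the style
of~\cite[Theorem~9]{Rog23} also follows for Algorithm~\ref{alg:main}, for every
$\Delta$.

\begin{corollary}
There are distributions $N,N'$ with $P=(1-\delta)Q+\delta N$ and
$P'=(1-\delta)Q'+\delta N'$. For every $\alpha>0$, the R\'enyi divergence of
order $1+\alpha$ between $Q$ and $Q'$, in either direction, is at most
$(1+\alpha)k\eps^2/8$.
\end{corollary}

\begin{proof}
The first claim follows from Lemma~\ref{lem:merge}. For the second, add
$\alpha$ times \eqref{eq:tangent} at $s=\eps$ to \eqref{eq:tangent} at
$s=-\alpha\eps$. The terms in $g$ cancel, leaving
$Q(o)^{1+\alpha}Q'(o)^{-\alpha}\le
e^{\alpha(1+\alpha)k\eps^2/8}R_{-\alpha\eps}(o)$.
Sum over $o$, take logarithms and divide by $\alpha$. The other direction is
symmetric.
\end{proof}

\section{Pay-what-you-get Composition}

The inequalities in Lemma~\ref{lem:merge} hold outcome by outcome, so they
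multiply across adaptive calls.

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Fix two neighboring datasets. We may also fix the analyst's coins, and average
over them at the end. The earlier answers then determine whether another call is
made and, if so, its parameters and its pair of neighboring histograms.

Let $\mathbf{P},\mathbf{P}'$ be the distributions of the whole sequence of
answers on the two datasets. Define $\mathbf{Q}$ by answering each call with the
merged distribution $Q$ for that call's pair of histograms, and define
$\mathbf{Q}'$ likewise with $Q'$. These are walks on a single tree, with one
edge for each label that is output. The tree has height at most $k^\star$, and
the two weightings are close by Lemma~\ref{lem:merge}. Hence
Lemma~\ref{lem:walk} applies with $k^\star$ in place of $k$.

A sequence of answers contains $\bot$ at most $\ell^\star$ times. Multiplying
the inequalities of Lemma~\ref{lem:merge} over its calls gives
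\[
\mathbf{P}\ge(1-\eta)\mathbf{Q}
\qquad\text{and}\qquad
\mathbf{P}'\ge(1-\eta)\mathbf{Q}',
\qquad\text{where }\ \eta=1-(1-\delta)^{\ell^\star}\le\ell^\star\delta.
\]
Now repeat \eqref{eq:finish} with $\eta$ in place of $\delta$.
\end{proof}

\section{Conclusions and Future Directions}

We have derived both main privacy theorems of~\cite{DR19} from the product
formula for sampling without replacement. Merging the unshared candidates into
the stop symbol removes the need to analyze bad events, and it shows that a
query returning all $k$ elements need not be charged to the budget $\ell^\star$.

Our argument uses Gumbel noise, and it uses the fact that the two candidate sets
have the same size. We have not treated the variants in~\cite[Section~6]{DR19},
such as those with Laplace noise or with candidate sets of varying size. It
would be useful to have equally direct proofs for them.

\appendix

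\section{Comparison between Merging and Deleting}\label{app:gap}

The proof in~\cite{DR19} deletes the unshared candidates instead of merging
them. In our notation, let $P_C$ be the distribution \eqref{eq:product} for the
weights $w$ restricted to $C\cup\{\bot\}$. Lemma~5.6 of~\cite{DR19} asserts that
$P(o)/P_C(o)$ has the same value for all outcomes $o$ that are possible under
both histograms, namely the probability under $P$ of avoiding $U$.

Take $d=3$, $k=\bk=2$, $h=(1,0,1)$ and $h'=(1,0,0)$, with ties going to the
smaller index. Then $D(h)=\{1,3\}$, $D(h')=\{1,2\}$ and $C=\{1\}$. The outcomes
$(\bot)$ and $(1,\bot)$ are possible under both histograms, but
\[
\frac{P(\bot)}{P_C(\bot)}=\frac{w_1+w_\bot}{w_1+w_3+w_\bot},
\qquad
\frac{P(1,\bot)}{P_C(1,\bot)}
=\frac{w_1+w_\bot}{w_1+w_3+w_\bot}\cdot\frac{w_\bot}{w_3+w_\bot}.
\]
The two ratios differ, so the asserted identity fails. Deleting candidates
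changes every denominator in \eqref{eq:product}, by a factor that depends on the
earlier draws, whereas merging changes none. Theorems~1 and~2 of~\cite{DR19}
remain true as stated, by Theorems~\ref{thm:main} and~\ref{thm:multi} above.

\end{document}
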